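\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exple}{Example}[section]

\title{Increasing equilibria of $k$-price auctions by iterated integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Mihelich--Shu formula for the symmetric, strictly increasing equilibrium of a $k$-price auction with $n\geq k\geq 3$ risk-neutral bidders. As in their theorem, valuations are independent and identically distributed, and their distribution function is $C^{k-2}$ with positive derivative. We write the payoff as an iterated integral, which the fundamental theorem of calculus inverts directly.
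\end{abstract}

\noindent\textbf{\textit{key words:}} $k$-price auctions, Nash equilibrium, quantile function, iterated integrals

\section{Introduction}

In Vickrey's second price auction \cite{V}, a bidder can do no better than to bid her valuation. This is no longer true when the winner is charged the $k$-th highest bid with $k\geq3$, and the equilibrium then depends on the distribution of the valuations.

The classical tool for finding it is the revenue equivalence theorem of Myerson \cite{M} and Riley and Samuelson \cite{RS}; see also \cite{K}. The uniform case was solved by Kagel and Levin \cite{KL} and by Wolfstetter \cite{W}. In 2000, Monderer and Tennenholtz \cite{MT} characterized the equilibrium by an integral equation. In 2018, Nawar and Sen \cite{NS} expressed the bid through a recursion of derivatives, and Mihelich and Shu \cite[Theorem 3.1]{MS18} obtained a closed formula in terms of the quantile function.

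Both \cite{NS} and \cite{MS18} compute the density of an order statistic from a telescoping binomial sum, and later need a separate lemma or computation to differentiate away the resulting kernel. The shortest proof of the formula that we know is in \cite{MS19}. It quotes the theorem of \cite{MT}, evaluates a Beta integral, and removes the kernel by repeated differentiation under the integral sign. It also assumes that the bids have a continuous density.

In this paper we prove the theorem of \cite{MS18}, starting from the rules of the auction. We keep its setting: symmetric strictly increasing strategies, and independent valuations with a common $C^{k-2}$ distribution function whose derivative is positive. The one new step is to integrate over the sorted rivals one at a time, from the lowest to the highest. The payoff is then already a repeated primitive, so there is no kernel to compute or to remove. We need no revenue equivalence theorem, marginal density of an order statistic, Beta integral or differentiation under the integral sign, and we assume no continuity of the strategy.

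The other ingredients are borrowed. The use of quantiles comes from \cite{MS18}, and the plan of differentiating the equilibrium condition repeatedly is that of \cite{NS,MS18}. The joint law of a sorted uniform sample is classical, and we check optimality by the usual sign argument for the marginal payoff, as in \cite{K}.

Section 2 sets up the model and derives the equilibrium equation. Section 3 solves it and gives examples, and Section 4 concludes.

\section{Problem formulation and assumptions}

Let $3\leq k\leq n$. There are $n$ risk-neutral bidders, and the highest bidder receives the object at the $k$-th highest bid. We assume the following.
\begin{enumerate}
\item The valuations $V_1,\dots,V_n$ are private, independent and identically distributed on $I=[0,1]$ or $I=[0,\infty)$.
\item Their distribution function $F$ is continuous and strictly increasing on $I$, with $F(0)=0$.
\end{enumerate}
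In Section 3 we add the hypothesis of \cite{MS18}:
\begin{itemize}
\item[(A)] $F$ is of class $C^{k-2}$ on $I$, and $F'>0$ on $I$.
\end{itemize}
As in \cite{MS18}, a \emph{strategy} is a strictly increasing function $g:I\to[0,\infty)$. It is an \emph{equilibrium} if, for every $v\in I$, the bid $g(v)$ is optimal for a bidder of valuation $v$ whose rivals all use $g$. We write $q=F^{-1}$ and $g_1=g\circ q$, and we set
\[
e_j(a)=\frac{a^j}{j!},\qquad (Jh)(a)=\int_0^a h(u)\,du,\qquad\text{so that}\quad Je_j=e_{j+1}.
\]

\begin{thm}\label{char}
Under assumptions 1 and 2, a strategy $g$ is an equilibrium if and only if $h=g_1$ satisfies
\begin{equation}\label{E}
J^{k-2}(e_{n-k}\,h)=e_{n-2}\,q\qquad\text{on }(0,1).
\end{equation}
\end{thm}

This is the integral equation of \cite{MT,MS18} in another notation. Indeed, Cauchy's formula $J^rh(a)=\int_0^a e_{r-1}(a-u)h(u)\,du$ shows that \eqref{E}, multiplied by $(n-k)!\,(k-2)!$, reads
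\[
\int_0^a(k-2)(a-u)^{k-3}u^{n-k}h(u)\,du=\frac{(n-k)!\,(k-2)!}{(n-2)!}\,a^{n-2}q(a),
\]
which is equation (11) of \cite{MS18}. We will not use this form.

\subsection{The payoff as an iterated integral}

Fix a bidder whose rivals use $g$. The \emph{level} of a bid $x$ is $a=\mathbb P(g(V_1)<x)$. The bid $g(v)$ has level $F(v)$, so every level in $(0,1)$ is available to her.

\begin{lemma}\label{payoff}
With valuation $v$, a bid of level $a$ has expected payoff
\begin{equation}\label{U}
U(a,v)=(n-1)!\,\Big(v\,e_{n-1}(a)-J^{k-1}(e_{n-k}\,g_1)(a)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The rivals' quantiles $F(V_i)$ are independent and uniform on $[0,1]$. Once sorted, they have constant density $(n-1)!$ on $\{0<u_1<\dots<u_{n-1}<1\}$. Since $g_1$ is strictly increasing, ties have probability zero, and almost surely the bidder wins exactly when $u_{n-1}<a$. She then pays the $(k-1)$-th highest rival bid, which is $g_1(u_{n-k+1})$. Hence
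\[
U(a,v)=(n-1)!\int_{0<u_1<\dots<u_{n-1}<a}\big(v-g_1(u_{n-k+1})\big)\,du_1\cdots du_{n-1}.
\]
Integrate in the order $u_1,u_2,\dots$, so that each integration is one application of $J$. The first $n-k$ of them produce the factor $e_{n-k}(u_{n-k+1})$. The remaining $k-1$ give $J^{k-1}\big(e_{n-k}(v-g_1)\big)(a)$, and \eqref{U} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
The function $g_1$ is monotone and $k\geq3$, so $J^{k-2}(e_{n-k}g_1)$ is continuous on $[0,1)$. By \eqref{U}, $U(\cdot,v)$ is therefore $C^1$ on $[0,1)$, with
\[
\partial_aU(a,v)=(n-1)!\,\Big(v\,e_{n-2}(a)-J^{k-2}(e_{n-k}\,g_1)(a)\Big).
\]
If $g$ is an equilibrium, each $a\in(0,1)$ is an optimal level for the valuation $q(a)$. Thus $\partial_aU(a,q(a))=0$, which is \eqref{E}.

Conversely, \eqref{E} gives $\partial_aU(a,v)=(n-1)!\,e_{n-2}(a)\,(v-q(a))$ on $(0,1)$. This is positive for $a<F(v)$ and negative for $a>F(v)$. Also $U(1,v)=\lim_{a\uparrow1}U(a,v)$ by monotone convergence. So $F(v)$ is the best level in $[0,1]$, and $g(v)$ is an optimal bid.
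\end{proof}

\section{Analysis of equilibrium}

We first solve \eqref{E}, among all functions $h$ such that $e_{n-k}h$ is integrable on $[0,a]$ for every $a<1$. We then evaluate the solution in some known cases.

\subsection{Solution of the equilibrium}

\begin{thm}[Mihelich and Shu \cite{MS18}]\label{main}
Let $3\leq k\leq n$, and assume 1, 2 and (A). For $0<a<1$, put
\[
\beta(a)=\frac{(n-k)!}{(n-2)!}\,a^{k-n}\big(q(a)a^{n-2}\big)^{(k-2)}
=\frac{\big(q(a)a^{n-2}\big)^{(k-2)}}{\big(a^{n-2}\big)^{(k-2)}}.
\]
\begin{enumerate}
\item[(i)] The function $\beta$ solves \eqref{E}. Every solution equals $\beta$ almost everywhere, and every continuous or monotone solution equals $\beta$ on all of $(0,1)$.
\item[(ii)] A strictly increasing strategy $g$ is an equilibrium if and only if $g=\beta\circ F$ on the interior of $I$. Such an equilibrium exists if and only if $\beta$ is strictly increasing.
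\end{enumerate}
\end{thm}

\begin{proof}
Let $\varphi=e_{n-2}\,q$, so that $\varphi^{(k-2)}=e_{n-k}\,\beta$. By (A), $q$ is $C^{k-2}$ on $F(I)$. By the product rule, $\varphi^{(r)}(a)$ is a linear combination of the terms $a^{n-2-r+j}q^{(j)}(a)$ with $0\leq j\leq r$. Hence $\varphi^{(r)}(0)=0$ for $r<k-2$, and $\beta$ extends continuously to $F(I)$ with $\beta(0)=q(0)=0$.

(i) By the fundamental theorem of calculus, $\varphi=J^{k-2}\varphi^{(k-2)}=J^{k-2}(e_{n-k}\beta)$. Equation \eqref{E} therefore says
\[
J^{k-2}\big(e_{n-k}\,(h-\beta)\big)=0.
\]
A function has zero primitive exactly when it vanishes almost everywhere, so this means $h=\beta$ almost everywhere. Every $a\in(0,1)$ is then a limit, from both sides, of points where $h=\beta$. If $h$ is continuous or monotone, the continuity of $\beta$ gives $h(a)=\beta(a)$.

(ii) Since $g_1$ is monotone, the first claim follows from Theorem \ref{char} and (i). In particular, an equilibrium can exist only if $\beta$ is strictly increasing. Conversely, if $\beta$ is strictly increasing, then $\beta\circ F$ is a strategy, because $\beta(0)=0$. It is an equilibrium by the first claim.
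\end{proof}

At the endpoints, monotonicity forces $g(0)=0$. When $I=[0,1]$, the bid $g(1)$ may be any number at least $\beta(1)$, since all such bids have level $1$. Apart from this single value, the strictly increasing symmetric equilibrium is unique.

\subsection{Examples}

The following cases are known; see \cite{K,MS18,MS19}.

\begin{exple}[third price auction]
For $k=3$ we have $\beta(a)=q(a)+aq'(a)/(n-2)$. Under (A), the bid
\[
g(v)=v+\frac{F(v)}{(n-2)F'(v)}
\]
is thus an equilibrium whenever it is strictly increasing.
\end{exple}

\begin{exple}[power distributions]
Let $F(v)=v^\alpha$ on $[0,1]$, with $\alpha>0$. Hypothesis (A) fails at $0$ unless $\alpha=1$. However, $\varphi(a)=a^{n-2+1/\alpha}/(n-2)!$ is still $C^{k-2}$ on $[0,1]$, its derivatives of order less than $k-2$ vanish at $0$, and $\beta$ is a positive multiple of $a^{1/\alpha}$. The proof above therefore applies, and the equilibrium is
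\[
g(v)=v\prod_{j=n-k+1}^{n-2}\Big(1+\frac1{\alpha j}\Big).
\]
For the uniform distribution this is $g(v)=\frac{n-1}{n-k+1}\,v$.
\end{exple}

\section{Conclusion}

In quantile coordinates, the expected payment in a $k$-price auction is a $(k-1)$-fold primitive. One derivative gives the equilibrium equation, and $k-2$ more give the bid.

We have not reproved the separate results on combination-auctions in Section 4 of the October 2018 version of \cite{MS18}. Its Theorem 4.2 says that a combination other than the second price auction can be truthful only for the uniform distribution, and this fails as stated. Take $n=3$ and $F(v)=v^2$ on $[0,1]$, and charge the winner $4/7$ of the highest bid plus $3/7$ of the lowest. Against truthful rivals, a bid $x\leq1$ wins with probability $x^4$, and the lowest bid then has conditional mean $8x/15$. The payoff is $vx^4-\frac45x^5$, which is largest at $x=v$, and bids above $1$ only raise the price. So truthful bidding is an equilibrium.

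Our argument leaves two questions unanswered.
\begin{enumerate}
\item For $k\geq4$, is there a more transparent description of the distributions for which $\beta$ is strictly increasing?
\item Which equilibria appear when the strategies may be asymmetric, or constant on an interval?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{KL} J.~H. Kagel and D.~Levin. Independent private value auctions: bidder behaviour in first-, second- and third-price auctions with varying numbers of bidders. \emph{Economic Journal}, 103:868--879, 1993.
\bibitem{K} V.~Krishna. \emph{Auction Theory}. Academic Press, second edition, 2010.
\bibitem{MS18} M.~Mihelich and Y.~Shu. $k$-price auctions and Combination-auctions. arXiv:1810.03494, 2018.
\bibitem{MS19} M.~Mihelich and Y.~Shu. Analytical solution of $k$th price auction. arXiv:1911.04865, 2019.
\bibitem{MT} D.~Monderer and M.~Tennenholtz. $k$-price auctions. \emph{Games and Economic Behavior}, 31(2):220--244, 2000.
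\bibitem{M} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.
\bibitem{NS} A.-H. Nawar and D.~Sen. $k$th price auctions and Catalan numbers. \emph{Economics Letters}, 172:69--73, 2018.
\bibitem{RS} J.~G. Riley and W.~F. Samuelson. Optimal auctions. \emph{American Economic Review}, 71(3):381--392, 1981.
\bibitem{V} W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16(1):8--37, 1961.
\bibitem{W} E.~Wolfstetter. Third- and higher-price auctions. In \emph{Beitr\"age zur Mikro- und zur Makro\"okonomik}, pages 495--503. Springer, 2001.
\end{thebibliography}

\end{document}
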